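# The Exact Inertia–Slope Threshold for Tracking Control of Uncertain MIMO Systems with Time-varying Delay and Dead-zone Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider time-delay systems with $m\ge2$ inputs, an unknown symmetric positive definite inertia matrix, unknown dead-zones, and a drift with a known growth function. The eigenvalues of the inertia lie in an interval of ratio $\kappa$, and the dead-zone slopes lie in an interval of ratio $r$. For static dead-zones, a continuous decentralized law gives global asymptotic tracking for all $\kappa$ and $r$. When inertia and slopes may vary arbitrarily with time and state, a causal tracking controller with right-continuous input exists if and only if $\kappa$ is below a threshold $\kappa_m(r)$, given by a finite-dimensional maximum. We find the threshold and a feedback that attains it explicitly when $r\ge m-1$ or $r$ is an integer. The threshold exceeds the usual positive definiteness bound unless $1/(r+1)$ is the value of a 0/1 matrix game with at most $m$ rows. For almost every $r$, the excess is $m^{-\Theta(m)}$.

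## 1 Introduction

A common way to handle an unknown dead-zone is to write it as a time-varying gain plus a bounded disturbance (Zhang and Ge, 2007). In a multiple-input-multiple-output (MIMO) system with inertia $B$, the input matrix then becomes $B^{-1}K(t)$, where $K(t)$ is the diagonal matrix of slopes. Both factors are positive definite, but their product can turn a control vector through more than a right angle.

The closest works exclude this by assumption. Li, Chen, Fu and Sun (2015) split $B$ into a diagonal part and a remainder. Their robust term needs the effect of the remainder to be smaller than the least slope. Prescribed performance and funnel designs for input-affine plants commonly require the symmetric part of the input matrix to be definite (Bechlioulis and Rovithakis, 2008; Berger, Ilchmann and Ryan, 2021). By the bounds of Strang (1962) and Nicholson (1979), this holds for all admissible $B$ and $K$ exactly when

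$$\kappa<\kappa_\infty(r):=\Big(\frac{\sqrt r+1}{\sqrt r-1}\Big)^2. \tag{1}$$

Zhou, Huang and Song (2022) and Zhou, Zhao, Song and Chen (2024) relax definiteness with a differentiable auxiliary matrix. For arbitrarily varying coefficients this does not go beyond $\kappa_\infty(r)$, as shown in Section 5. Zhao (2026) finds exact PID gain regions, but again assumes a lower bound on the symmetric part.

These conditions on the input matrix each serve a particular design. In the spirit of Xie and Guo (2000), we ask whether the plant of Li et al. needs any restriction linking inertia to slopes, and if so, which one. The contributions are as follows.

i) Static dead-zones need no restriction, however the inertia varies within its bounds (Theorem 3.1).

ii) When both inertia and slopes vary, we give a necessary and sufficient condition over all causal controllers with right-continuous input (Theorem 3.2).

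iii) For $r\ge m-1$, which covers every two-input system, we compute the threshold and an optimal nonlinear control direction (Theorem 4.1). As $r\to\infty$ the threshold tends to $(\sqrt m+1)/(\sqrt m-1)$, whereas the bound (1) tends to $1$.

iv) We characterize the pairs $(m,r)$ for which (1) is the true limit, and bound the excess from both sides (Theorem 4.2).

## 2 Problem Statement and Assumptions

Let $n\ge1$, $m\ge2$, $\kappa\ge1$ and $r>1$. The plant is

$$\dot x_i=x_{i+1}\ (i<n),\qquad B(t,x)\dot x_n=F(t,x,x_\tau)+u,\qquad y=x_1, \tag{2}$$

with $x_i\in\mathbb R^m$. Each component of $x_\tau$ is the corresponding component of $x$, delayed by an unknown measurable $\tau_k(t)\in[0,t+h]$. The initial history on $[-h,0]$ is continuous. The functions describing the plant are measurable in $t$ and continuous in their other arguments. The reference $y_d$ is $C^n$ and is bounded together with its first $n$ derivatives. We write $e=y-y_d$, and $|\cdot|$ is the Euclidean norm.

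**Assumption 2.1.** $B$ is symmetric, and $bI\le B\le\kappa bI$ for an unknown constant $b>0$.

**Assumption 2.2.** $u_i=g_i(t,x,v_i)$, where $v$ is the control. As a function of $v_i$, $g_i$ vanishes on an unknown fixed interval $[b_{il},b_{ir}]$ with $b_{il}<0<b_{ir}$, and has slopes in $[1,r]$ outside it. The dead-zones are called *static* if each $g_i$ depends only on $v_i$.

**Assumption 2.3.** $|F(t,x,x')|\le\theta\varrho(|x|+|x'|)$, where $\theta$ is unknown and $\varrho\ge1$ is known, continuous and nondecreasing.

Bounded disturbances are included in $F$. The lower slope bound is normalized to $1$ by dividing (2) by a constant, which need not be known.

Let $\mathcal K$ be the set of diagonal matrices with diagonal entries in $[1,r]$. Let $\mathrm{dz}$ be the unit-slope dead-zone with the same breakpoints. Then

$$u=K\,\mathrm{dz}(v),\qquad K\in\mathcal K,\qquad \sup_v|v-\mathrm{dz}(v)|<\infty. \tag{3}$$

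A *causal controller* is any rule that determines $v(t)$ from the reference and from $x$ on $[-h,t]$. It may be undefined for some histories. A *solution* is a locally absolutely continuous $x$ that satisfies (2) almost everywhere and along which $v$ is defined and right-continuous.

The controller *solves the tracking problem* for a class of plants if the following hold for every plant, initial history and reference:

- solutions exist, and each extends to $[0,\infty)$;
- along each of them $x$ and $v$ are bounded and $e(t)\to0$.

**Remark 2.1.** This definition admits adaptive, Nussbaum, barrier, sampled-data and hysteresis-switching designs. It does not admit ideal sliding modes, whose equivalent control depends on the present values of the unknown coefficients. It does admit their sampled and boundary-layer implementations.

## 3 Control Design and Analysis

### 3.1 Control directions

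For $S\subseteq\{1,\dots,m\}$, let $K_S$ be the vertex of $\mathcal K$ with diagonal entries $r$ on $S$ and $1$ elsewhere. For a probability distribution $q$ on these subsets, put $\bar K=\sum_Sq_SK_S$. Define

$$\sigma_m(r)=\max_{q,\ v\ne0}\frac{\sum_Sq_S|K_Sv|}{|\bar Kv|},\qquad \kappa_m(r)=\frac{\sigma_m(r)+1}{\sigma_m(r)-1}. \tag{4}$$

The maximum exists by homogeneity and compactness. It exceeds $1$ because the vectors $K_Sv$ need not be parallel. It is the best constant in a reverse triangle inequality of the kind studied by Diaz and Metcalf (1966), here for boxes $\mathcal Kv$.

Write $\sigma=\sigma_m(r)$ and $a=(\kappa-1)/(\kappa+1)$. Then $\kappa<\kappa_m(r)$ is equivalent to $a\sigma<1$.

The admissible matrices $B^{-1}$ are $\frac{\kappa+1}{2\kappa b}(I+aU)$ with $U=U^T$ and $\|U\|\le1$. A symmetric orthogonal matrix can map any unit vector to any other. Hence, for $|p|=1$, the least and greatest values of $p^TB^{-1}w$ over admissible $B$ are

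$$\frac{\kappa+1}{2\kappa b}\big(p^Tw\mp a|w|\big). \tag{5}$$

**Lemma 3.1.**

(i) There is a unit vector $p_*$ such that, for every $w\in\mathbb R^m$, some $S$ satisfies $p_*^TK_Sw\ge-|K_Sw|/\sigma$.

(ii) If $a\sigma<1$, there is a Lipschitz map $\psi$ on the unit sphere such that

$$p^TK\psi(p)>a|K\psi(p)|\qquad(|p|=1,\ K\in\mathcal K). \tag{6}$$

*Proof.* (i) Let $(q,v)$ attain (4). Put $n_S=K_Sv/|K_Sv|$ and $\tilde p=\bar K^{-1}\sum_Sq_SK_Sn_S$. For every $w$,

$$\tilde p^T\bar Kw=\sum_Sq_S\,n_S^TK_Sw .$$

The choice $w=v$ shows that $|\tilde p|\ge\sigma$. For general $w$, the identity gives $\sum_Sq_S(\tilde p^TK_Sw+|K_Sw|)\ge0$, so one of the brackets is nonnegative. Take $p_*=\tilde p/|\tilde p|$.

(ii) Put $\gamma=1-a\sigma$ and $\Phi_p(v,K)=p^TKv-a|Kv|$. This function is concave in $v$ and concave in $K$. For each $q$, the vector $v=\bar K^{-1}p$ lies in the unit ball and satisfies $\sum_Sq_S\Phi_p(v,K_S)\ge\gamma$.

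By the minimax theorem, a single $v_p$ in the unit ball satisfies $\Phi_p(v_p,K_S)\ge\gamma$ for all $S$. By concavity the same holds for all $K\in\mathcal K$. Consequently $\Phi_{p'}(v_p,K)\ge\gamma/2$ whenever $|p'-p|<\gamma/(2r)$. Cover the sphere by finitely many such caps, and average the vectors $v_p$ with a subordinate Lipschitz partition of unity. Concavity in $v$ gives (6). ∎

### 3.2 Control laws

Choose a Hurwitz polynomial with coefficients $1,\lambda_1,\dots,\lambda_{n-1}$, and set

$$s=e^{(n-1)}+\lambda_1e^{(n-2)}+\dots+\lambda_{n-1}e,\qquad z=(1+t)s,\qquad \chi(\zeta)=\zeta^3\varrho(\zeta^2).$$

Scaling the error by an unbounded factor is familiar from asymptotic funnel control (Lee and Trenn, 2019). For static dead-zones we use

$$v_i=-\chi(z_i). \tag{7}$$

For general dead-zones with $\kappa<\kappa_m(r)$ we use

$$v=-\chi(|z|)\,\psi(z/|z|),\qquad v=0\ \text{ at }z=0. \tag{8}$$

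Both laws are continuous, so Carathéodory solutions exist locally. In this subsection, $c$ and $C$ denote positive constants that may depend on the plant, the reference and the initial history.

Let $Z(t)=1+\max_{[0,t]}|z|$. Stability of the filter gives $|x|\le CZ(t)$ on $[-h,t]$, and this bounds the delayed states too. Differentiating $z$ yields

$$\dot z=(1+t)(B^{-1}u+f),\qquad |f|\le CZ\varrho(CZ). \tag{9}$$

For each law we find a continuously differentiable, radially unbounded $V$ such that, for large $|z|$,

$$\nabla V^TB^{-1}u\le-c\,\chi(c|z|)\,|\nabla V|, \tag{10}$$

$$V(z')\le2V(z)\ \Longrightarrow\ |z'|\le C|z|. \tag{11}$$

For (8), take $V=|z|^2/2$. Then (10) follows from (3), (5), (6) and compactness, and (11) is immediate.

For (7), take

$$V(z)=-\sum_i\int_0^{z_i}g_i(-\chi(\zeta))\,d\zeta. \tag{12}$$

Here $\nabla V=-u$, so $\nabla V^TB^{-1}u\le-|u|^2/(\kappa b)$. Since $|u|\ge\chi(|z|_\infty)-C$, this gives (10). Let $X(\zeta)=\int_0^\zeta\chi$. For large $|z|$,

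$$\tfrac12X(|z|_\infty)\le V(z)\le mrX(|z|_\infty).$$

As $X$ is convex and $X(0)=0$, we have $4mrX(\zeta)\le X(4mr\zeta)$. This proves (11).

Suppose that $V(z(t))$ first reaches a large level $2M$ at time $t_1$. Let $t_0<t_1$ be the last earlier time at level $M$. On $[t_0,t_1]$, (11) gives $Z\le C|z|$. Hence, almost everywhere on that interval,

$$\dot V\le(1+t)|\nabla V|\big[-c\chi(c|z|)+C|z|\varrho(C|z|)\big].$$

The bracket is negative when $M$ is large, which is a contradiction.

Thus $z$, $x$ and $v$ are bounded, and solutions extend to $[0,\infty)$. Moreover $s=O(1/t)$, so $e\to0$. This proves that (8) succeeds when $\kappa<\kappa_m(r)$, and it proves the following theorem.

**Theorem 3.1.** Under Assumptions 2.1–2.3 with static dead-zones, the law (7) solves the tracking problem for every $\kappa$ and $r$.

**Remark 3.1.** Li et al. integrate the diagonal part of the inertia, whereas (12) integrates the dead-zone. Functions of this type go back to Lur'e and to Persidskii (1969). Weighting by linear actuator gains appears in Zhang and Yang (2020). The delay is handled by Razumikhin's argument, so no bound on $\dot\tau_k$ is needed.

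### 3.3 Failure at and above the threshold

Let $a\sigma\ge1$. Fix any breakpoints, initial history and reference, and any $d>0$. Take $b=1$, $F\equiv dp_*$ and $u=Kw$, where $w=\mathrm{dz}(v)$. Let $\mathcal P$ be the compact convex set of admissible pairs $P=(B,K)$. Then

$$p_*^T\dot x_n=\ell(P,w):=p_*^TB^{-1}(Kw+dp_*).$$

By (5) and Lemma 3.1(i), for every $w$ there is $P\in\mathcal P$ with

$$\ell(P,w)\ge\tfrac12(a-1/\sigma)|w|+d/\kappa. \tag{13}$$

Suppose that a causal controller solves the tracking problem. Consider pairs consisting of a measurable $P:[0,T)\to\mathcal P$ and a corresponding solution on $[0,T)$ with $p_*^T\dot x_n\ge d/(2\kappa)$ almost everywhere. We allow $0\le T\le\infty$ and order the pairs by extension. The union of a chain is again such a pair, so Zorn's lemma gives a maximal one.

Assume that its endpoint $T$ is finite. If $P$ is continued by any constant, the solution extends past $T$. Therefore $v(T)$ is defined. By causality and continuity of $x$, it does not depend on the constant chosen.

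Now choose the constant to satisfy (13) for $w=\mathrm{dz}(v(T))$. By right-continuity of $v$, the extended solution has $\ell\ge d/(2\kappa)$ on some interval $[T,T+\varepsilon)$. This contradicts maximality.

Hence $T=\infty$ and $p_*^Tx_n\to\infty$, which contradicts boundedness. Together with Section 3.2, this proves the main result.

**Theorem 3.2.** A causal controller, in the sense of Section 2, solves the tracking problem for all plants satisfying Assumptions 2.1–2.3 if and only if it can be designed under the condition

$$\kappa<\kappa_m(r).$$

Precisely, below the threshold (8) is such a controller, and at or above it there is none. The impossibility persists for a single initial history and reference, with no delay, linear dead-zone branches of time-varying slope, and an arbitrarily small constant $F$.

The plant just constructed has coefficients that jump in time. For a narrower class of controllers, jumps are not needed.

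**Proposition 3.1.** Let $n\ge2$ and $\kappa>\kappa_m(r)$, and fix a reference. Consider a finite-dimensional controller $\dot\eta=A(t,x,\eta)$, $v=\Psi(t,x,\eta)$, with $A$ and $\Psi$ continuous everywhere. Assume that $\eta$ cannot escape in finite time while $x$ is bounded. Then there are continuous admissible $B(x)$ and $K(x)$ such that the plant with $F\equiv dp_*$ and $u=K(x)\mathrm{dz}(v)$ has an unbounded closed-loop solution.

*Proof.* Put $L(P,w)=\ell(P,w)/(1+|w|)$. By (13), there is $c>0$ with $\max_PL(P,w)\ge3c$ for all $w$. Start with $p_*^Tx_i(0)=2$ for all $i$ and with $L\ge3c$. Build a continuous $P(t)$ and a solution by alternating two steps.

1. Hold $P$ fixed, following a maximal solution, until $L$ falls to $c$. If this never happens, the construction ends.
2. Choose $P'$ with $L(P',w)\ge3c$ at the current $w$, and move $P$ linearly to $P'$. Make the $j$th move so short that $L\ge2c$ on arrival and the integral of $c(1+|w|)-\ell$ over the move is at most $2^{-j}$.

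Step 2 is possible because the vector field is locally bounded, uniformly in $P$. On the resulting interval $[0,T)$,

$$p_*^Tx_n(t)\ge1+c\int_0^t(1+|w|).$$

Suppose this integral stays bounded. Then $T<\infty$, both $x$ and $\eta$ are bounded, and $x,\eta,w$ converge at $T$. There cannot be infinitely many holds, since each changes $L$ by at least $c$ at fixed $P$. A last hold could be continued past $T$, contradicting maximality. Hence $p_*^Tx_n\to\infty$.

Also $p_*^Tx_2\ge1$, so $p_*^Tx_1$ is strictly increasing. The curve $x(t)$ is therefore injective and proper, and $x(t)\mapsto P(t)$ is a continuous map on a closed set. Extend it by Tietze's theorem and project onto $\mathcal P$. ∎

## 4 Evaluation of the Threshold

### 4.1 The case $r\ge m-1$

Put

$$H=\frac{m(r^2+m-1)}{(r+m-1)^2},\qquad \omega=\frac{(r-1)(r-m+1)}{2r}\ge0 .$$

In (4), take $v=(1,\dots,1)^T$ and $q$ uniform on the singletons. This gives $\sigma^2\ge H$.

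For the reverse inequality we construct a control direction. For $|p|=1$, define

$$\psi_i(p)=\frac{p_i}{1-\nu p_i^2},\qquad\text{where}\quad\sum_i\frac{\nu p_i^2}{1-\nu p_i^2}=\omega,\quad 0\le\nu<\frac1{\max_ip_i^2}. \tag{14}$$

The sum increases from $0$ to $\infty$ with positive derivative. So $\nu$ is unique and depends smoothly on $p$. We claim that

$$p^TK\psi(p)\ge|K\psi(p)|/\sqrt H\qquad(K\in\mathcal K). \tag{15}$$

By concavity it suffices to treat $K=K_S=\mathrm{diag}(k_i)$.

Let $\pi_i=p_i\psi_i/(p^T\psi)$. This is a probability vector, and $1+\omega\pi_i=1/(1-\nu p_i^2)$. Introduce

$$\alpha=\frac{2r(r+m-1)}{(r+1)(r^2+m-1)},\qquad \beta=\omega\alpha,\qquad \Gamma=1-\frac1H=\frac{(m-1)(r-1)^2}{m(r^2+m-1)},$$

together with $\zeta=\sum_{i\in S}\pi_i$ and $L=1+(r-1)\zeta$. Expressing $|p|^2|K\psi|^2\le H(p^TK\psi)^2$ in terms of $\pi$ turns (15) into

$$\Sigma_1\Sigma_2\le HL^2,\qquad \Sigma_1=\sum_i\frac{\pi_i}{\alpha+\beta\pi_i},\quad \Sigma_2=\sum_i\pi_i(\alpha+\beta\pi_i)k_i^2. \tag{16}$$

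Comparison of coefficients shows that $\alpha+\beta/m=1/H$ and

$$\frac1H+(r^2-1)(\alpha\zeta+\beta\zeta^2)=L^2-\Gamma(1-m\zeta)^2. \tag{17}$$

Since $r^2-(m-1)^2\le r^2-1$, we have $\beta(1-1/m)\le\Gamma$. It follows that $\alpha+\beta\le1$ and that

$$\Delta:=\beta\sum_i(\pi_i-1/m)^2\le\Gamma .$$

Expanding each term of $\Sigma_1$ about $\pi_i=1/m$ gives

$$\Sigma_1=H-\alpha\beta H^2\sum_i\frac{(\pi_i-1/m)^2}{\alpha+\beta\pi_i}\le H(1-\alpha H\Delta). \tag{18}$$

For $\Sigma_2$, use $\sum_{i\in S}\pi_i^2\le\zeta^2$, then (17), then $\Delta\le\Gamma$:

$$\Sigma_2\le L^2-\Gamma(1-m\zeta)^2+\Delta\le L^2+\Delta\big[1-(1-m\zeta)^2\big]. \tag{19}$$

Apply the Cauchy–Schwarz inequality to the identity $(r-1)(1-m\zeta)+mL=r+m-1$:

$$(r+m-1)^2\le\Big[(r-1)^2+\frac{m^2}{\alpha H}\Big]\big[(1-m\zeta)^2+\alpha HL^2\big].$$

Here $m^2/(\alpha H)=m(r+1)(r+m-1)/(2r)\le m(r+m-1)$, so the first bracket is at most $(r+m-1)^2$. The second bracket is therefore at least $1$, and (19) gives $\Sigma_2\le L^2(1+\alpha H\Delta)$. Multiplying by (18) proves (16), and hence (15).

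Finally, apply Lemma 3.1(i) to $w=-\psi(p_*)$. Comparison with (15) gives $\sigma\le\sqrt H$. We have proved the following.

**Theorem 4.1.** If $r\ge m-1$, then

$$\kappa_m(r)=\frac{\sqrt{m(r^2+m-1)}+(r+m-1)}{\sqrt{m(r^2+m-1)}-(r+m-1)} .$$

The law (8) with the direction (14), which does not depend on $\kappa$, solves the tracking problem under Assumptions 2.1–2.3 for every $\kappa<\kappa_m(r)$.

**Remark 4.1.** For $r>m-1$, the direction (14) shifts effort toward the channels with the largest errors. Blanchini and Megretski (1999) showed by example that nonlinear feedback can outperform linear feedback under time-varying uncertainty.

### 4.2 General $m$ and $r$

In this subsection, constants depend only on $r$. Put

$$\sigma_\infty=\frac{r+1}{2\sqrt r},\qquad \mu_*=\frac1{r+1},$$

so that $\kappa_\infty=(\sigma_\infty+1)/(\sigma_\infty-1)$. Let $\mathcal V_m$ be the set of values of zero-sum games whose payoff matrix has entries in $\{0,1\}$ and at most $m$ rows. Let $\delta_m=\mathrm{dist}(\mu_*,\mathcal V_m)$.

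In (4), normalize $|v|=1$ and write

$$\pi_i=v_i^2,\qquad \mu_i=\sum_{S\ni i}q_S,\qquad \bar k_i=1+(r-1)\mu_i,\qquad R_S=|K_Sv| .$$

Then $R_S^2=1+(r^2-1)\pi(S)$. With $\mathbb E$ denoting the average under $q$, we have $\mathbb ER^2=\sum_i\pi_i((r+1)\bar k_i-r)$. The identity

$$\sigma_\infty^2k^2-(r+1)k+r=\sigma_\infty^2\Big(k-\frac{2r}{r+1}\Big)^2 \tag{20}$$

therefore gives

$$G:=\sigma_\infty^2-\sigma_m^2=\min_{\pi,q}\frac{\mathrm{Var}\,R+\sigma_\infty^2(r-1)^2\sum_i\pi_i(\mu_i-\mu_*)^2}{\sum_i\pi_i\bar k_i^2}. \tag{21}$$

The denominator lies in $[1,r^2]$.

*Upper bound.* Take a game with value $\mu\in\mathcal V_m$, and regard its columns as subsets. Optimal strategies $\pi,q$ satisfy $\pi(S)=\mu$ on the support of $q$, and $\mu_i=\mu$ on the support of $\pi$. Substitution in (21) gives $G\le C\delta_m^2$.

*Lower bound.* Take a minimizer in (21). The number $\pi(S)$ is a Lipschitz function of $R_S\in[1,r]$, and $\mathbb E\,\pi(S)=\sum_i\pi_i\mu_i$. Hence

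$$\mathbb E(\pi(S)-\mu_*)^2\le CG,\qquad \sum_i\pi_i(\mu_i-\mu_*)^2\le CG .$$

Let $\varepsilon^3>CG$. We show that $\delta_m\le2\varepsilon$, and may assume $\varepsilon<1$.

From the incidence matrix of indices and subsets, delete the rows with $|\mu_i-\mu_*|>\varepsilon$ and the columns with $|\pi(S)-\mu_*|>\varepsilon$. By Chebyshev's inequality, each deletion removes probability at most $\varepsilon$. Conditioning $\pi$ and $q$ on what remains changes the probability of any event by at most $\varepsilon$.

In the remaining game, each conditioned strategy yields a payoff within $2\varepsilon$ of $\mu_*$ against every reply. So the value is within $2\varepsilon$ of $\mu_*$. This proves $G\ge c\delta_m^3$.

It remains to estimate $\delta_m$. The auxiliary lemma below is related to constructions of Alon and Vu (1997), Hansen et al. (2013) and Shah (2020). We do not optimize its exponent.

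**Lemma 4.1.** The set $\mathcal V_m$ is finite and consists of rationals. For every $r>1$ and all large $m$, $\delta_m\le m^{-cm}$. For almost every $r>1$ and all large $m$, $\delta_m\ge m^{-2m}$.

*Proof.* A game value is attained at a vertex of a linear program with at most $m+1$ variables and coefficients $0,\pm1$. By Cramer's rule and Hadamard's inequality, its denominator is at most $(m+1)^{(m+1)/2}$. Thus $|\mathcal V_m|\le2(m+1)^{m+1}$, and the Borel–Cantelli lemma gives the last assertion.

For the upper bound, symbols are local to this proof. Call a square matrix $M$ *balanced with value $\mu$* if $Mq=\mu\mathbf1$ and $M^T\pi=\mu\mathbf1$ for some probability vectors $q,\pi$. Then $\mu$ is its game value. Three operations preserve balance:

- An affine change of all entries changes the value in the same way.
- A block diagonal sum of matrices with positive values adds the reciprocals of the values.
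- Replacing each entry $j/\Lambda\in[0,1]$ by a 0/1 circulant of order $\Lambda$, with $j$ ones per row, preserves the value.

*Encoding a number.* Let $N=2^L\ge2$. Let $W$ be the Sylvester–Hadamard matrix of order $N$, so $W=W^T$ and $W^2=NI$. Given bits $\epsilon_{jl}$, put

$$\xi=\sum_{j=0}^{N-1}\sum_{l=1}^L\epsilon_{jl}2^{-jL-l}.$$

With the conventions $x_0=1$ and $w_{L+1}=0$, consider the system

$$z-Wx=0,\qquad (Wz)_j-x_{j-1}=0\ \ (1\le j\le N),\qquad 2w_l-w_{l+1}-\sum_{j=0}^{N-1}\epsilon_{jl}x_j=0\ \ (1\le l\le L).$$

Write it as $TX=f$, where $X=(x,z,w)$ has dimension $d=2N+L$. Its solution has $x_j=N^{-j}$, $w_1=\xi$ and $|X|_\infty\le1$.

Let $g$ be the coordinate vector that selects $w_1$. The adjoint system $T^TY=g$ is solved by $Y=(-W\beta,\beta,(2^{-l})_l)$, where

$$\beta_N=0,\qquad N\beta_j=\beta_{j+1}+\sum_l\epsilon_{jl}2^{-l}\quad(j<N).$$

Induction gives $0\le\beta_j\le1/N$, so $|Y|_\infty\le1$. Also $f^TY=g^TX=\xi$.

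*Forming a game.* Index the rows by $(i,s)$ and the columns by $(j,s')$, where $1\le i,j\le d$ and $s,s'=\pm1$. With $[\cdot]$ denoting an indicator, define

$$M_{(i,s),(j,s')}=[i=j]+ss'T_{ij}-sf_i[j=1]-s'g_j[i=2].$$

Give the columns the weights $\frac12(1+\xi[j=2]+s'X_j)$, and the rows the weights $\frac12(1+\xi[i=1]+sY_i)$. Each family is nonnegative and has total $d+\xi$. Every weighted row sum and column sum of $M$ equals $1$. So $M$ is balanced with value $1/(d+\xi)$.

The entries of $M$ are integers in $[-5,5]$. Add $5$ to each and divide by $10$. The reciprocal of the value becomes

$$\phi(\xi)=2-\frac2{5(d+\xi)+1}.$$

On $[0,1]$, $\phi$ is 1-Lipschitz. It sweeps an interval of length at least $1/(Q(Q+1))$, where $Q=2d$.

*Reaching the target.* Every multiple of $1/(Q(Q+1))$ in $[4,6]$ has the form $i/Q+j/(Q+1)$, with $Q\le i<2Q$ and $Q+1\le j\le5(Q+1)$. The two summands are the reciprocal values of 0/1 circulants of orders $i$ and $j$.

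Taking block diagonal sums, we approximate every number in $[1/7,1/6]$ to within $N^{-N}$ by the value of a balanced matrix. This matrix has order $O(N)$ and entries in $\{0,\frac1{10},\dots,1\}$.

Choose a rational affine map that sends $[0,1]$ into itself and sends some point of $[1/7,1/6]$ to $\mu_*$. Apply it to the entries, and then apply the third operation. This gives $\delta_m\le N^{-N}$ whenever $m\ge CN$. Take the largest admissible power of two for $N$. ∎

Padding vectors with zeros shows that $\sigma_m$ is nondecreasing in $m$. Thus $1<\sigma_2\le\sigma_m\le\sigma_\infty$, and $\kappa_m-\kappa_\infty$ lies between two constant multiples of $G$. Collecting the estimates gives the following.

**Theorem 4.2.** For each $r>1$ there are $c,C>0$ such that, for all $m\ge2$,

$$c\,\delta_m^3\le\kappa_m(r)-\kappa_\infty(r)\le C\delta_m^2 .$$

In particular, $\kappa_m(r)=\kappa_\infty(r)$ if and only if $1/(r+1)\in\mathcal V_m$. For almost every $r$,

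$$\kappa_m(r)-\kappa_\infty(r)=m^{-\Theta(m)}\qquad(m\to\infty).$$

**Remark 4.2.** With $k=p^TK_Sp$, the identity (20) gives the Kantorovich inequality $|K_Sp|\le\sigma_\infty p^TK_Sp$. So $\psi(p)=p$ is optimal whenever $1/(r+1)\in\mathcal V_m$. For integer $r\le m-1$, the identity matrix of order $r+1$ has this value. Together with Theorem 4.1, this settles all integer $r$. For irrational $r$, the bound (1) is conservative in every dimension.

## 5 Comparison Results

In the normalization of Section 2, the robust term of Li et al. needs a diagonal $B_d$ with $\|(I-B_dB^{-1})K\|<1$. Take $m=2$, $K=rI$, and $B$ with eigenvalues $1,\kappa$ and eigenvectors $(1,\pm1)^T$. By symmetry and convexity, a scalar $B_d$ is best, and the least norm is $ra$. Covering the class therefore requires $\kappa<(r+1)/(r-1)$.

The auxiliary matrix conditions require $AB^{-1}K+KB^{-1}A>0$ for a differentiable symmetric $A>0$. Measurable coefficients can come arbitrarily close to every admissible pair within every time interval. By continuity, one value of $A$ must then satisfy the nonstrict inequality for all pairs. Averaging over signed permutations makes that value a multiple of $I$, which forces $\kappa\le\kappa_\infty(r)$.

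The table evaluates the four bounds on $\kappa$.

| $r$ | $(r+1)/(r-1)$ | $\kappa_\infty(r)$ | $\kappa_3(r)$ | $\kappa_2(r)$ |
|---|---|---|---|---|
| 2 | 3 | 33.97 | 33.97 | 37.97 |
| 3 | 2 | 13.93 | 14.43 | 17.94 |
| 5 | 1.5 | 6.85 | 8 | 10.91 |
| 10 | 1.22 | 3.71 | 5.37 | 7.85 |
| $\to\infty$ | 1 | 1 | 3.73 | 5.83 |

The two-link manipulator of Li et al. has slopes between $0.5$ and $2.5$, so $r=5$. With the arm extended, its inertia has condition number about $38.5$, well above $\kappa_2(5)$. A design based only on these two ratios therefore cannot treat inertia and slopes as arbitrary signals. The dead-zones of this manipulator are static, however, so Theorem 3.1 applies with $\varrho(\zeta)=1+\zeta^2$.

## 6 Conclusions

When the inertia may vary arbitrarily within its bounds, replacing static dead-zones by time-varying gains turns a solvable tracking problem into an unsolvable one exactly when $\kappa\ge\kappa_m(r)$. The threshold is explicit for $r\ge m-1$ and whenever $1/(r+1)\in\mathcal V_m$. In the remaining cases we have the exact expression (4) and two-sided estimates, but no closed form.
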